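# Minimax Group Fairness: Faster Algorithms and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Diana, Gill, Kearns, Kenthapadi and Roth reduce minimax fairness over $K$ groups to $O(\epsilon^{-2}\ln K)$ calls to a weighted empirical risk minimization oracle. Under the same assumptions we give a deterministic reduction that makes
$$O\big(\min\{\epsilon^{-1}\sqrt{m\ln K},\ \epsilon^{-2}\ln (2m)\}\big)$$
calls. Here $m\le K$ is an effective number of groups, which is at most $1/p$ when every group holds at least a fraction $p$ of the sample. The bound also covers the relaxed problem that trades fairness against overall accuracy. For squared loss and bounded log-loss, over an arbitrary model class, we obtain a deterministic predictor and can replace $\epsilon$ by $\sqrt\epsilon$ in the bound, up to a factor $\sqrt{\ln(1/\epsilon)}$. For many groups, we prove that the first bound is optimal up to a constant outside one intermediate range of $m$, and that both are optimal up to a factor $O(\ln(1/\epsilon))$ throughout.

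## 1 Introduction

A model is minimax fair if its largest group loss is as small as possible [16]. Diana et al. [8] showed how to find such a model using any learning algorithm that accepts sample weights. Each call to that algorithm is a full training run, so the number of calls is the main cost. Their reduction makes $\ln K/(2\epsilon^2)$ calls. For the relaxed problem, which minimizes overall loss under a cap on every group's loss, it makes $\frac1{4\epsilon^2}(\epsilon^{-2}+2K)^2$ calls.

For many disjoint groups and general losses, the first rate cannot be improved [13]. Yet large families of protected groups usually overlap. For example, one may protect every combination of attributes that describes at least five percent of the population. Moreover, the losses used in training are usually curved. We show that each of these features gives a quadratic saving in $1/\epsilon$, and that the two savings combine.

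This paper makes three contributions.

1. For every model class and bounded loss, we solve both problems with $O(\min\{\epsilon^{-1}\sqrt{m\ln K},\epsilon^{-2}\ln(2m)\})$ calls (Theorem 1). Up to constants, this is never worse than the bound of [8]. When each group holds a constant fraction of the sample, it is at most the square root of that bound.
2. For exp-concave losses we return a deterministic predictor that competes with the best randomized model (Theorem 2). The class need not be convex. The number of calls is $O(\epsilon^{-1}\ln (2m))$, even for disjoint groups, and also $O\big(\sqrt{\epsilon^{-1}m\ln K\,\ln(2/\epsilon)}\big)$.
3. We prove lower bounds for every reduction that mixes or averages the models returned by the oracle (Theorem 3).

### 1.1 Related Work

The algorithms of [8] follow the game-theoretic approach of Freund and Schapire [9]. Chen et al. [6] obtain the same $\epsilon^{-2}\ln K$ rate, including for averaged predictors under convex losses, and Agarwal et al. [1] treat fairness constraints in this way. Cutting-plane methods [20] need $O(K\ln(K/\epsilon))$ calls and are preferable when there are few groups. For linear least squares, Manoj and Patel [15] achieve relative error $\epsilon$ with $\tilde O(\min\{\mathrm{rank},K\}^{1/3}\epsilon^{-2/3})$ linear system solves. That result depends on the linear class and is incomparable to ours.

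The closest work is that of Bullins et al. [4], Martínez-Rubio and Guzmán [17], and Loginov et al. [14]. They showed that Euclidean-Lipschitz convex functions on an $\ell_1$ ball can be minimized with $\tilde O(1/\epsilon)$ queries. Applied directly to group weights, this gives $\tilde O(\sqrt K/\epsilon)$. The Steiner-point argument of [14, 17] uses only Gaussian width, so when moved to the space of sample weights it can also reach the exponent of Theorem 1. That route loses a factor $\sqrt{\ln T}$ over $T$ rounds, and its query points are found by sampling or in exponential time. We use a different potential function. It loses no logarithm, is computed by a deterministic convex program, and permits the changes of norm that Theorem 2 requires.

Several ingredients come from earlier work. Our potential regularizes the inscribed ellipsoid method of Tarasov, Khachiyan and Erlikh [19]. Our entropy rule is a form of totally corrective boosting [21]. The quadratic correction in our cuts follows second-order regret bounds [5], and the gain from averaging under a curved loss is familiar from aggregation [2]. Bounding oracle calls from below through support size is the method of Klein and Young [13].

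## 2 Framework and Preliminaries

We are given a sample $(x_i,y_i)_{i=1}^n$, nonempty groups $G_1,\dots,G_K\subseteq[n]$ with $K\ge2$, a class $H$, and a loss $L$ with values in $[0,1]$. Let $\mu_k$ be the uniform distribution on $G_k$, and let $\ell(h)=(L(h(x_i),y_i))_{i\le n}$. The loss of group $k$ is $R_k(h)=\langle\mu_k,\ell(h)\rangle$, and $R(h)$ is the average loss on the whole sample. For a distribution $Q\in\Delta H$, losses are expectations. The two problems of [8] are
$$\mathrm{OPT}_1=\min_{Q\in\Delta H}\max_kR_k(Q),\tag{1}$$
$$\mathrm{OPT}_2=\min_{Q\in\Delta H}\{R(Q):R_k(Q)\le\gamma\text{ for all }k\},\qquad \gamma\in[\mathrm{OPT}_1,1].\tag{2}$$
As in [8], we assume the minima are attained. For $\epsilon\in(0,1)$, a randomized or deterministic predictor is *$\epsilon$-optimal* if it exceeds the optimal value, and each constraint, by at most $\epsilon$.

**Definition 1 (Effective number of groups).** Let $m=\sum_{i}\max_k\mu_k(i)$ and $\nu_i=\max_k\mu_k(i)/m$.

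This is the Shtarkov sum [18] of the group distributions. We have $1\le m\le K$, with $m=K$ exactly for disjoint groups. If every group has at least $pn$ points, then $m\le1/p$.

We treat both problems together. For (1), let $I=[K]$. For (2), add the whole sample as a new group and let $I$ contain only its index. This increases $K$ and $m$ by at most one, which affects only constants. Put $b_k(v)=v$ for $k\in I$ and $b_k(v)=\gamma$ otherwise. Either problem then asks for the least $v$, denoted $\mathrm{OPT}$, such that some $Q$ has $R_k(Q)\le b_k(v)$ for all $k$.

We discard points that lie in no group, so $\nu>0$. Group weights $\lambda$ in the simplex $\Delta_K$ induce sample weights $w(\lambda)=\sum_k\lambda_k\mu_k$, and $w(\lambda)\le m\nu$ coordinatewise. We write $u^2$ for the coordinatewise square, $\|a\|_\Gamma=\sqrt{a^\top\Gamma a}$, and $\mathrm{Ent}(\lambda)=-\sum_k\lambda_k\ln\lambda_k$.

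**Definition 2 (Exp-concave loss).** For $\alpha\in(0,1]$, the loss is *$\alpha$-exp-concave* if predictions lie in a convex set on which, for each $y$, $L(\cdot,y)$ takes values in $[0,1]$ and $e^{-\alpha L(\cdot,y)}$ is concave.

Squared loss on $[0,1]$ has $\alpha=1/2$. Log-loss bounded by $B\ge1$ and divided by $B$ has $\alpha=1$.

## 3 Two Player Game Formulation

A regulator chooses group weights and a learner best responds. The regulator keeps the set of weightings against which no response so far has done well. Each response cuts this set, and once little is left, a mixture of the responses does well on every group. The cuts include a quadratic term centered at a vector $c$, which will account for curvature.

> **Algorithm 1: OverlapFair$(c,\kappa,\delta)$**, where $c\in[0,1]^n$ and $\kappa,\delta\in(0,\frac12]$.
>
> Set $v_0=0$ and $V_0=\Delta_K$. For $t=1,2,\dots$:
> 1. The regulator picks $\lambda_t\in V_{t-1}$ by one of the two rules below.
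> 2. The learner computes $h_t\in\arg\min_{h\in H}\langle w(\lambda_t),\ell(h)\rangle$.
> 3. Let $v_t$ be the least $v\ge v_{t-1}$ with $\sum_k\lambda_{t,k}(R_k(h_t)-b_k(v))\le0$.
> 4. Set $u_t=\ell(h_t)-c$ and $g_{t,k}=R_k(h_t)-\kappa\langle\mu_k,u_t^2\rangle-b_k(v_t)-\delta$.
> 5. Set $V_t=\{\lambda\in V_{t-1}:\langle g_t,\lambda\rangle\ge0\}$.
> 6. If some distribution $Q$ on $h_1,\dots,h_t$ has $\sum_sQ_sg_{s,k}\le\delta$ for all $k$, return it.

The **entropy rule** picks $\lambda_t\in V_{t-1}$ minimizing $\mathrm{KL}(w(\lambda)\,\|\,\nu)$.

The **ellipsoid rule** uses the parameters
$$\sigma=\frac{\kappa\delta}2,\quad\theta=\min\Big\{1,\frac\delta{4\kappa}\Big\},\quad\Lambda=1+\ln\frac1\theta,\quad\beta=\sqrt{\frac{m\Lambda}{\sigma\ln K}},\quad\eta=\min\Big\{\frac1{50},\frac{\beta\theta^2}{8m^2}\Big\}.$$
It represents groups and cuts by vectors in $\mathbb R^{n+2}$:
$$\phi_k=\big(\mu_k,\ \langle\mu_k,c\rangle-b_k(0)-\delta,\ \mathbf 1[k\in I]\big),\qquad a_t=\big(u_t-\kappa u_t^2,\ 1,\ -v_t\big).$$
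Thus $g_{t,k}=\langle a_t,\phi_k\rangle$. Let $\phi(\lambda)=\sum_k\lambda_k\phi_k$ and $\Sigma(\lambda)=\beta^{-1}\sum_k\lambda_k\phi_k\phi_k^\top$.

Given a set $\mathcal A$ of cuts and a positive vector $z$, put $Z=\mathrm{diag}(z)$. Let $\Phi(\mathcal A,z)$ be the value of
$$\begin{aligned}\text{maximize}\quad&\ln\det\Gamma-\ln\det Z+\beta\,\mathrm{Ent}(\lambda)\\ \text{subject to}\quad&\lambda\in\Delta_K,\qquad0\prec\Gamma\preceq Z+\Sigma(\lambda),\\&\langle a,\phi(\lambda)\rangle\ge0\ \text{ and }\ \|a\|_\Gamma\le\langle a,\phi(\lambda)\rangle+\|a\|_Z\quad\text{for all }a\in\mathcal A.\end{aligned}\tag{3}$$
This program seeks a large ellipsoid centered at $\phi(\lambda)$ inside slightly relaxed cuts. The ellipsoid may exceed the resolution $Z$ only by as much as the groups weighted by $\lambda$ allow. Substituting $\Gamma=E^2$ with $E\succ0$ makes the program convex.

> **Algorithm 2: The ellipsoid rule.**
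>
> Before round 1, set $z_i=\sigma\nu_i$ for $i\le n$ and $z_{n+1}=z_{n+2}=\delta^2/4$. In round $t$:
> 1. Find a feasible $(\lambda,\Gamma)$ within $\eta$ of the value of (3) for $\mathcal A=\{a_1,\dots,a_{t-1}\}$.
> 2. If some $i\le n$ has $z_i>\sigma(w_i(\lambda)+\theta\nu_i)$, *shrink* that coordinate to $e^{-\eta}z_i$ and go back to step 1.
> 3. Otherwise play $\lambda_t=\lambda$.

Shrinking refines the resolution on points that carry little weight, and uses no oracle calls. For curved losses we run Algorithm 1 repeatedly, each time centered at the current predictor.

> **Algorithm 3: OverlapFairAveraged.**
>
> Obtain any $f_0\in H$ with one oracle call. For $j=0,\dots,\lceil\log_{4/3}(1/\epsilon)\rceil-1$:
> 1. Let $Q_j=\text{OverlapFair}(\ell(f_j),\alpha/5,\delta_j)$, where $\delta_j=\frac14(\frac34)^j$.
> 2. Let $f_{j+1}(x)=\frac12f_j(x)+\frac12\mathbb E_{h\sim Q_j}h(x)$.
>
> Return the last predictor.

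## 4 Theoretical Guarantees

Our access to $H$ is the same as in [8].

**Assumption 1.** An oracle returns a minimizer of $\langle w,\ell(h)\rangle$ over $H$ for any nonnegative weights $w$.

Both upper bounds follow from one proposition, proved in Section 4.3. We always use the rule whose bound is smaller.

**Proposition 1.** *OverlapFair$(c,\kappa,\delta)$ returns a distribution $Q$ such that, for every $k$,*
$$\mathbb E_{h\sim Q}\big[R_k(h)-\kappa\langle\mu_k,(\ell(h)-c)^2\rangle\big]\le b_k(\mathrm{OPT})+2\delta.\tag{4}$$
*It makes $O\big(\frac{\ln(2m)}{\kappa\delta}\big)$ oracle calls with the entropy rule, and $O\Big(\sqrt{\frac{m\Lambda\ln K}{\kappa\delta}}\Big)$ with the ellipsoid rule.*

### 4.1 OverlapFair

**Theorem 1.** *For every class, family of groups and loss in $[0,1]$, a deterministic algorithm finds an $\epsilon$-optimal $Q\in\Delta H$ for Problem (1) or (2) using*
$$O\left(\min\left\{\frac{\sqrt{m\ln K}}\epsilon,\ \frac{\ln(2m)}{\epsilon^2}\right\}\right)$$
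*oracle calls.*

*Proof.* Apply Proposition 1 with $c=0$, $\delta=\epsilon/3$ and $\kappa=\delta/4$, so that $\theta=\Lambda=1$. By (4), $R_k(Q)\le b_k(\mathrm{OPT})+2\delta+\kappa\le b_k(\mathrm{OPT})+\epsilon$. ∎

### 4.2 OverlapFairAveraged

**Theorem 2.** *For every class, family of groups and $\alpha$-exp-concave loss, Algorithm 3 returns a convex combination of predictors in $H$ that is $\epsilon$-optimal for Problem (1) or (2). It uses*
$$O\left(\min\left\{\sqrt{\frac{m\ln K\,\ln(2+\alpha/\epsilon)}{\alpha\epsilon}},\ \frac{\ln(2m)}{\alpha\epsilon}\right\}\right)$$
*oracle calls.*

*Proof.* If two predictions have losses $l$ and $l'$, exp-concavity bounds the loss of their midpoint by
$$-\frac1\alpha\ln\frac{e^{-\alpha l}+e^{-\alpha l'}}2=\frac{l+l'}2-\frac1\alpha\ln\cosh\frac{\alpha(l-l')}2\le\frac{l+l'}2-\frac\alpha{10}(l-l')^2.$$
Here we used $\ln\cosh x\ge\frac25x^2$ for $|x|\le\frac12$. The loss is also convex, so (4) with $\kappa=\alpha/5$ gives
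$$R_k(f_{j+1})\le\mathbb E_{h\sim Q_j}R_k\Big(\frac{f_j+h}2\Big)\le\frac12R_k(f_j)+\frac12b_k(\mathrm{OPT})+\delta_j.$$
By induction, $R_k(f_j)\le b_k(\mathrm{OPT})+(3/4)^j$. Hence the last predictor is $\epsilon$-optimal.

Every phase has $\delta_j\ge\epsilon/4$, and therefore $\Lambda=O(\ln(2+\alpha/\epsilon))$. The geometric sums $\sum_j\delta_j^{-1}$ and $\sum_j\delta_j^{-1/2}$ are $O(\epsilon^{-1})$ and $O(\epsilon^{-1/2})$. Proposition 1 now gives the number of calls. ∎

### 4.3 Proof of Proposition 1

**Correctness.** Against $\lambda_t$, the response $h_t$ does at least as well as an optimal distribution. So the inequality in step 3 holds at $v=\mathrm{OPT}$. By induction, $v_t$ exists and $v_t\le\mathrm{OPT}\le1$. The stopping condition then implies (4).

If round $t$ does not stop, the minimax theorem gives a $\lambda$ with $\langle g_s,\lambda\rangle>\delta$ for all $s\le t$. In particular, $V_t\neq\emptyset$.

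It remains to bound $T$, given that round $T$ is played. Write $w_t=w(\lambda_t)$.

**The entropy rule.** For $t<T$, combine $\langle g_t,\lambda_{t+1}\rangle\ge0$ with the inequality of step 3 to get
$$\delta\le\big[\langle w_{t+1},u_t-\kappa u_t^2\rangle-\langle w_t,u_t\rangle\big]+\langle w_{t+1}-w_t,c\rangle+\langle\lambda_t-\lambda_{t+1},b(v_t)\rangle.\tag{5}$$
Since $x-x^2\le\ln(1+x)$ for $x\ge-\frac12$, Jensen's inequality gives
$$\kappa\langle w_{t+1},u_t-\kappa u_t^2\rangle\le\langle w_{t+1},\ln(1+\kappa u_t)\rangle\le\mathrm{KL}(w_{t+1}\|w_t)+\kappa\langle w_t,u_t\rangle.$$
The vector $w_t$ minimizes $\mathrm{KL}(\cdot\|\nu)$ over a convex set containing $w_{t+1}$. The Pythagorean inequality [7] therefore yields
$$\mathrm{KL}(w_{t+1}\|w_t)\le\mathrm{KL}(w_{t+1}\|\nu)-\mathrm{KL}(w_t\|\nu).$$
As $w_T\le m\nu$, the brackets in (5) sum to at most $(\ln m)/\kappa$. The second terms telescope to at most $1$. Summation by parts bounds the sum of the third terms by $1+\sum_t(v_t-v_{t-1})\le2$. Thus $(T-1)\delta\le(\ln m)/\kappa+3$.

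**The ellipsoid rule.** We show that each cut lowers $\Phi$ by a constant, and that shrinking raises it little.

**Lemma 1.** *Let $(\lambda,\Gamma)$ and $(\lambda',\Gamma')$ be feasible for (3), and let $\bar F$ be the average of their objective values. Put $d=\phi(\lambda')-\phi(\lambda)$.*

*(a) We have $\Phi(\mathcal A,z)\ge\bar F+\frac\beta8\|\lambda-\lambda'\|_1^2$.*

*(b) If some $\hat a\ne0$ satisfies $\langle\hat a,d\rangle\ge\|\hat a\|_{\Gamma'}$, then $\Phi(\mathcal A,z)\ge\bar F+\ln1.1$.*

*Proof.* Let $\bar\lambda=(\lambda+\lambda')/2$, $C=Z+\Sigma(\bar\lambda)$ and $\chi=\sum_{k:\bar\lambda_k>0}(\lambda_k-\lambda_k')^2/\bar\lambda_k$. The inequality $(1+x)\ln(1+x)+(1-x)\ln(1-x)\ge x^2$ gives
$$\mathrm{Ent}(\bar\lambda)\ge\tfrac12\big(\mathrm{Ent}(\lambda)+\mathrm{Ent}(\lambda')\big)+\chi/8.\tag{6}$$
Write $\Gamma=PP^\top$ and $\Gamma'=PD^2P^\top$ with $D$ positive diagonal. Their geometric mean $M=PDP^\top$ satisfies
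$$\det M=\sqrt{\det\Gamma\det\Gamma'},\qquad M\preceq\tfrac12(\Gamma+\Gamma')\preceq C,\qquad\|a\|_M^2\le\|a\|_\Gamma\|a\|_{\Gamma'}\ \text{ for all }a.$$
For $a\in\mathcal A$, let $s$ and $s'$ be the values of the affine function $\langle a,\phi(\cdot)\rangle+\|a\|_Z$ at $\lambda$ and $\lambda'$. Then $\|a\|_M\le\sqrt{ss'}\le(s+s')/2$, so $(\bar\lambda,M)$ is feasible. Part (a) follows from (6) and the Cauchy–Schwarz bound $\chi\ge\|\lambda-\lambda'\|_1^2$.

For (b), enlarge $M$ to
$$B=\tfrac34M+\tfrac18(\Gamma+\Gamma')+\tfrac18dd^\top,\qquad\text{so that}\qquad M\preceq B\preceq C+\tfrac18dd^\top.$$
The cut constraints still hold at $\bar\lambda$. Indeed, $\langle a,d\rangle=s'-s$ for $a\in\mathcal A$, and so
$$\|a\|_B^2\le\tfrac34ss'+\tfrac18(s^2+s'^2)+\tfrac18(s-s')^2=\Big(\frac{s+s'}2\Big)^2.$$
All eigenvalues of $M^{-1/2}BM^{-1/2}$ are at least $1$, so its determinant is at least its largest eigenvalue. With $r=\|\hat a\|_\Gamma$ and $r'=\|\hat a\|_{\Gamma'}$, this gives
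$$\frac{\det B}{\det M}\ge\frac{\|\hat a\|_B^2}{\|\hat a\|_M^2}\ge\frac34+\frac{r^2+2r'^2}{8rr'}\ge\frac{3+\sqrt2}4>1.1.$$

We must still restore the upper bound $C$. For every $y$, Cauchy–Schwarz gives
$$\langle y,d\rangle^2\le\chi\sum_k\bar\lambda_k\langle y,\phi_k\rangle^2\le\beta\chi\,y^\top Cy,$$
so $d^\top C^{-1}d\le\beta\chi$. By monotonicity of eigenvalues, $C^{-1/2}BC^{-1/2}$ has at most one eigenvalue above $1$, and that eigenvalue is at most $1+\beta\chi/8$. Lowering it to $1$, if it exists, produces $B'\succ0$ with
$$B'\preceq B,\qquad B'\preceq C,\qquad\ln\det B'\ge\ln\det B-\beta\chi/8.$$
The pair $(\bar\lambda,B')$ is feasible, and the entropy gain in (6) cancels the loss $\beta\chi/8$. ∎

Since $\mu_k(i)\le m\nu_i$, we have
$$\Sigma(\lambda)_{ii}\le m\nu_i\,w_i(\lambda)/\beta\qquad(i\le n).\tag{7}$$
This is where overlap helps.

**Lemma 2.** *One shrink of coordinate $i$ raises $\Phi$ by at most $2\eta m\nu_i/(\beta\sigma)$.*

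*Proof.* Let $z'$ be the vector after the shrink, with $Z'=\mathrm{diag}(z')$. Let $(\lambda,\Gamma)$ be the point that triggered it. We may assume $\Phi(\mathcal A,z')>\Phi(\mathcal A,z)$. Take $(\lambda',\Gamma')$ optimal for $z'$, and put $\Gamma''=\Gamma'+Z-Z'$.

The pair $(\lambda',\Gamma'')$ is feasible for $z$. The matrix constraint is immediate. For $a\in\mathcal A$ and $s=\langle a,\phi(\lambda')\rangle\ge0$,
$$\|a\|_{\Gamma''}^2\le(s+\|a\|_{Z'})^2+\|a\|_Z^2-\|a\|_{Z'}^2\le(s+\|a\|_Z)^2.$$

Let $S=\Sigma(\lambda')_{ii}$. As $(\Gamma'^{-1})_{ii}\ge1/\Gamma'_{ii}\ge1/(z_i'+S)$, the rank-one determinant formula gives $\det\Gamma''/\det\Gamma'\ge(z_i+S)/(z_i'+S)$. The objective value of $(\lambda',\Gamma'')$ for $z$ is therefore at least
$$\Phi(\mathcal A,z')-\ln\frac{1+S/z_i'}{1+S/z_i}\ \ge\ \Phi(\mathcal A,z')-\eta\min\{1,S/z_i'\}.\tag{8}$$
The last step integrates the derivative of $x\mapsto\ln(1+Se^{-x})$ over $[\ln z_i',\ln z_i]$, an interval of length $\eta$.

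Thus $(\lambda,\Gamma)$ and $(\lambda',\Gamma'')$ are both within $\eta$ of optimal for $z$. Lemma 1(a) gives $\|\lambda-\lambda'\|_1\le\sqrt{8\eta/\beta}\le\theta/m$. Together with the condition for shrinking, this yields
$$w_i(\lambda')\le w_i(\lambda)+\theta\nu_i<z_i/\sigma.$$
By (7), $S/z_i'\le e^\eta m\nu_i/(\beta\sigma)$. Substituting this into (8) proves the lemma. ∎

We can now count rounds. Put
$$W=\sqrt{m\Lambda\ln K/\sigma}=\beta\ln K=m\Lambda/(\beta\sigma),$$
and note that $W\ge1$.

*The potential is nonnegative.* In round $t$, the pair $(\lambda,Z)$ is feasible for every $\lambda\in V_{t-1}$, and its objective value is nonnegative.

*It starts at $O(W)$.* By Hadamard's inequality, the objective is at most $\beta\ln K+\sum_i\ln(1+\Sigma(\lambda)_{ii}/z_i)$. Initially, (7) bounds the first $n$ terms of this sum by $m/(\beta\sigma)\le W$ in total. The last two coordinates of each $\phi_k$ lie in $[-2,2]$, so each contributes at most $\ln(1+16/(\beta\delta^2))$. This is $O(W)$, because $1/\beta\le W$ and $1/\delta\le1/\sigma=O(W^2)$.

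*Shrinking adds at most $2W$.* Coordinate $i$ starts at $\sigma\nu_i$ and is shrunk only while it exceeds $\sigma\theta\nu_i$. This happens at most $\Lambda/\eta$ times. Lemma 2 bounds the total increase by $2m\Lambda/(\beta\sigma)=2W$.

*Each cut subtracts at least $1/6$.* When $\lambda_t$ is played, $z_i\le\sigma(w_{t,i}+\theta\nu_i)$ for all $i\le n$. Also $(u_t-\kappa u_t^2)^2\le\frac94u_t^2$. Hence
$$\|a_t\|_Z^2\le\tfrac98\kappa\delta\langle w_t,u_t^2\rangle+\tfrac98\kappa\delta\theta+\tfrac12\delta^2\le\big(\delta+\kappa\langle w_t,u_t^2\rangle\big)^2,$$
where we used $\kappa\theta\le\delta/4$. Step 3 of Algorithm 1 then gives
$$\langle a_t,\phi(\lambda_t)\rangle\le-\delta-\kappa\langle w_t,u_t^2\rangle\le-\|a_t\|_Z.$$
For $t<T$, let $(\lambda',\Gamma')$ be optimal after $a_t$ is added, with value $\Phi'$. It satisfies
$$\|a_t\|_{\Gamma'}\le\langle a_t,\phi(\lambda')\rangle+\|a_t\|_Z\le\langle a_t,\phi(\lambda')-\phi(\lambda_t)\rangle.$$
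Apply Lemma 1(b) to the program before the cut. It gives $\Phi\ge\frac12(\Phi-\eta+\Phi')+\ln1.1$, so $\Phi'\le\Phi-\frac16$.

These four facts give $T=O(W)$, which completes the proof of Proposition 1. ∎

### 4.4 Computation and Generalization

We count oracle calls and work in exact arithmetic. All other work consists of explicit convex programs of polynomial size. Step 6 of Algorithm 1 is a linear program, and the entropy rule solves one entropy projection per round. The ellipsoid rule solves at most $T+n\Lambda/\eta$ instances of (3), each only to the inverse polynomial accuracy $\eta$.

The output of Theorem 1 is a distribution over $H$, so the per-group uniform convergence bound of [8] applies to it unchanged. The output of Theorem 2 lies in the convex hull of $H$, and its generalization is governed by that class.

## 5 Extension to False Positive/Negative Rates

To cap false positive rates while minimizing overall error, replace each $G_k$ in Problem (2) by its negatively labeled points. Theorem 1 applies with $m$ computed for these sets. If each group holds at least a fraction $p$ of all negative examples, then $O(\epsilon^{-1}\sqrt{(\ln K)/p})$ calls suffice. False negative rates are handled with the positive examples.

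## 6 Lower Bounds

Each oracle call returns one model. A lower bound on the number of models in a solution therefore applies to every reduction that mixes or averages returned models. This holds even if the reduction is randomized or submits arbitrary weights and labels.

**Theorem 3.** *Let $\epsilon$ be below a sufficiently small absolute constant. Put $N=\epsilon^{-2}$ for absolute loss and $N=\epsilon^{-1}$ for squared loss. Let $2\le m\le K$ and $K\ge N^2$. There is an instance of Problem (1), with at most $K$ groups and effective number at most $m$, on which every $\epsilon$-optimal distribution over $H$ or convex combination of $H$ uses*
$$\Omega\big(\min\{\sqrt{mN\ln K},\ N\}\big)$$
*models. If $m\ge N^2$, there is such an instance requiring $\Omega(N\ln m)$ models.*

The bounds carry over to Problem (2) with $\gamma=\mathrm{OPT}_1$. For absolute loss, the second bound is essentially that of [13].

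For $K\ge N^2$, it follows that Theorem 1 is optimal up to a constant when $m\ln K\le N$ and when $m\ge N^2$. Theorem 2 is optimal up to $O(\sqrt{\ln N})$ in the first range and up to a constant in the second. Between these ranges both gaps are $O(\ln N)$.

We use two facts about sign vectors, proved in the Appendix. They are versions of known results on random polytopes [10] and Kashin embeddings [12].

**Lemma 3.** *If $t$ divides $d$, there is a set $S\subseteq\{\pm1\}^d$ of size $O(d\,12^t)$ such that $\max_{s\in S}\langle s,y\rangle\ge\frac12\sqrt{t/d}\,\|y\|_1$ for all $y\in\mathbb R^d$.*

**Lemma 4.** *If $J\ge2$ is even and $n_0\ge2400J$, there is $A\in\{\pm1\}^{n_0\times J}$ such that $A\mathbf 1=0$ and $\|Aq\|_1\ge\frac{n_0}{80}\|q\|_2$ for all $q\perp\mathbf 1$.*

*Proof of Theorem 3.* Both instances are built from a matrix $A\in[-1,1]^{n_0\times J}$ with $A\mathbf 1=0$. Each feature $i\in[n_0]$ occurs twice in the sample, with labels $0$ and $1$. The models are $h_j(i)=\frac12+\frac\tau2A_{ij}$ for $j\in[J]$.

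A group is specified by a set $B$ of features and signs $s\in\{\pm1\}^B$. It contains $(i,0)$ when $s_i=1$ and $(i,1)$ when $s_i=-1$. The absolute error of $h_j$ on that point is $\frac12+\frac\tau2s_iA_{ij}$. For $q\in\Delta_J$, define
$$D(q)=\max_{\text{groups }(B,s)}\frac1{|B|}\sum_{i\in B}s_i(Aq)_i.$$
Let $\rho=3/\sqrt N$. We claim that weights $q$ with $D(q)\ge\rho$ are not $\epsilon$-optimal.

- For absolute loss take $\tau=1$. The uniform distribution has loss $\frac12$ on every group. The weights $q$ give some group loss at least $\frac12+\frac\rho2$, and $\rho/2>\epsilon$.
- For squared loss take $\tau=\rho$. The uniform distribution has loss at most $\frac14+\frac{\rho^2}4$ on every group. The $q$-average gives some group loss at least $\frac14+\frac{\rho^2}2$, and randomizing is no better by convexity. The difference $\rho^2/4$ exceeds $\epsilon$.

It therefore suffices to make $J$ large while ensuring $D(q)\ge\rho$ for every $q$ with at most $J/2$ nonzero entries.

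*First bound.* Put
$$t=\Big\lfloor\min\Big\{\frac{\ln K}{10},\frac N{100}\Big\}\Big\rfloor,\qquad r=\Big\lfloor\min\Big\{\frac m2,\frac N{100t}\Big\}\Big\rfloor.$$
Both are positive, $rt\le N/100$, and $rt=\Omega(\min\{m\ln K,N\})$. Let $d$ be the largest multiple of $t$ not exceeding $\frac1{10}\sqrt{Nt/r}$. It is positive because $rt\le N/100$. Set $n_0=rd=\Theta(\sqrt{Nrt})$ and $J=2\lfloor n_0/4800\rfloor$, and take $A$ from Lemma 4.

Split the features into $r$ blocks of size $d$. Create one group for each block and each sign vector from Lemma 3. Since $n_0\le N\le\sqrt K$, the number of groups is $O(n_012^t)=O(K^{3/4})$, which is at most $K$. Each group holds a fraction $1/(2r)$ of the sample, so the effective number is at most $2r\le m$.

If $q$ has at most $J/2$ nonzero entries, then $\|q-\mathbf 1/J\|_2^2=\|q\|_2^2-1/J\ge1/J\ge2400/n_0$. Lemma 4 gives $\|Aq\|_1\ge0.6\sqrt{n_0}$. Some block thus carries $\ell_1$ norm at least $0.6\sqrt{d/r}$, and Lemma 3 gives
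$$D(q)\ge\frac{0.3}d\sqrt{\frac tr}\ge\rho.$$
For absolute loss the models here are binary classifiers, so this bound also holds for 0/1 loss.

*Second bound.* Put $t=\lfloor(\ln m)/10\rfloor$ and $J=d=t\lfloor N/144\rfloor$. For each $s$ from Lemma 3, give $A$ the row $\frac12(s-\bar s\mathbf 1)$, where $\bar s$ is the mean entry of $s$. Make each point with label $0$ its own group. The number of groups is $O(m^{3/4}\ln m)$, which is at most $m$. If $q$ has at most $d/2$ nonzero entries, then $\|q-\mathbf 1/d\|_1\ge1$. Hence
$$D(q)=\tfrac12\max_{s\in S}\langle s,q-\mathbf 1/d\rangle\ge\tfrac14\sqrt{t/d}\ge\rho.\qquad∎$$

## 7 Conclusion

For large overlapping groups, minimax fairness and its relaxation need only $O(\sqrt{\ln K}/\epsilon)$ training runs. With an exp-concave loss and an averaged predictor, the dependence on accuracy drops to $\epsilon^{-1/2}$ up to a logarithmic factor, for any model class. Both exponents are optimal for reductions that mix or average the oracle's answers. We leave open whether the factor $\sqrt{\ln(1/\epsilon)}$ in Theorem 2 is necessary, and what the exact logarithmic factor is between the two ranges of Theorem 3.

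## Appendix: Proofs of the Sign Vector Lemmas

Both proofs use the Paley–Zygmund inequality, $\Pr[X^2\ge\frac14\mathbb EX^2]\ge\frac9{16}(\mathbb EX^2)^2/\mathbb EX^4$. They also use the bound $\mathbb EX^4\le3(\mathbb EX^2)^2$ for weighted sums of independent uniform signs.

*Proof of Lemma 3.* Fix $y$, split the coordinates into $t$ equal parts, and draw $s$ uniformly. By Paley–Zygmund and symmetry, each part $P$ satisfies
$$\langle s_P,y_P\rangle\ge\tfrac12\|y_P\|_2\ge\tfrac12\sqrt{t/d}\,\|y_P\|_1$$
with probability at least $3/32>1/11$. The parts are independent, so the halfspace $\{s:\langle s,y\rangle\ge\frac12\sqrt{t/d}\|y\|_1\}$ has measure at least $11^{-t}$.

The ε-net theorem [3, 11] states that, for a set system of VC dimension $D$ and $\xi\le\frac12$, some $O((D/\xi)\ln(1/\xi))$ points meet every set of measure at least $\xi$. Halfspaces have VC dimension at most $d+1$. So $O(d\,t\,11^t)=O(d\,12^t)$ sign vectors suffice. ∎

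*Proof of Lemma 4.* Draw the rows independently. For each row, choose a uniform perfect matching of $[J]$ and give each pair opposite signs in random order. Then $A\mathbf 1=0$.

Fix a unit vector $q\perp\mathbf 1$, and let $X$ be its inner product with a row. Given the matching, $X$ is a weighted sum of independent signs with variance $Y=\sum_{\text{pairs }\{j,j'\}}(q_j-q_{j'})^2\le2$. Also $\mathbb EX^2=\mathbb EY=J/(J-1)\ge1$. Hence $\mathbb EX^4\le3\mathbb EY^2\le6(\mathbb EX^2)^2$, and $\Pr[|X|\ge\frac12]\ge3/32$.

By Hoeffding's inequality, at least $n_0/20$ rows have $|X|\ge\frac12$, except with probability $e^{-n_0/300}$. Since $\mathbb Ee^{|X|}\le2\mathbb Ee^{Y/2}\le2e$, Markov's inequality gives $\Pr[\|Aq\|_1>3n_0]\le e^{-n_0}$. Thus
$$n_0/40\le\|Aq\|_1\le3n_0$$
except with probability $2e^{-8J}$.

The unit sphere of $\mathbf 1^\perp$ has a $\frac1{480}$-net with at most $961^J\le e^{7J}$ points. So some $A$ satisfies both inequalities on the whole net. Let $U$ be the maximum of $\|Aq\|_1$ on the sphere. Then $U\le3n_0+U/480$, so $U\le6n_0$. Every $q$ on the sphere therefore has $\|Aq\|_1\ge n_0/40-6n_0/480=n_0/80$. ∎
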